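# High-Dimensional MVDR Beamforming under Textures with a Power-Law Lower Tail: The Optimal Number of Snapshots and a Barrier for Maronna's Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the robust minimum variance distortionless response (MVDR) beamformer of Yang, Chai and Ma can be improved, for a noise family that includes the one in their experiments. We consider $N$ sensors, $n=O(N)$ snapshots, and $q=o(n)$ interferers with powers of order one, which overlap the look direction and are otherwise randomly oriented. The noise is elliptical, with a smooth finite-variance texture satisfying $\mathbb P(\tau\le x)\sim\ell x^\alpha$ as $x\downarrow0$, where $0<\alpha<1$. We prove that the oracle output power is attainable if and only if $n\gg q^{1-\alpha}N^\alpha$. At this scale, which is $\sqrt{qN}$ for the Student-type texture, we find the exact asymptotic optimum and a beamformer that attains it. For fixed $q$, the optimum is governed by a matrix-valued stable law. In contrast, for fixed $q$ and $N/n\to c\in(0,1)$, no function of Maronna's scatter estimator approaches the oracle, even with $O(N)$ further bits about the data. This holds for a class of smooth weight functions that contains theirs.

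## 1. Introduction

The amount of training data limits what an adaptive array can achieve. With $N$ sensors and Gaussian data, sample matrix inversion needs about $2N$ snapshots to come within 3 dB of the optimum [2]. Reduced-rank methods need about $2q$ against $q$ very strong interferers [3]. For sources of moderate power and a number of snapshots $n$ proportional to $N$, spiked covariance models lead to eigenvalue shrinkage tuned to the MVDR criterion [4].

In [1], Yang, Chai and Ma adapt this design to heavy-tailed noise, whose power varies between snapshots through a random texture. They compute Maronna's scatter estimator [5] and use Couillet's analysis [6] to optimize the weights of its leading eigenvectors. Their result is an optimum within that family. It leaves open whether the remaining loss comes from the shrinkage rule, from the scatter estimator, or from the data.

The closest optimality results concern principal components under unequal noise variances. Hong et al. [7] find the best sample weights, and Behne and Reeves [8] and Zhang and Mondelli [9] find information-theoretic limits for one spike. These works take $n$ proportional to $N$ and keep the variances away from zero. For beamforming, Cheng, Chen and Song [10] obtain the first-order local minimax loss over all rules.

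The texture simulated in [1] and [6] is a scaled square of a Student variable, so its density is unbounded at zero. Along with impulses, it produces a few very quiet snapshots. This paper shows that these snapshots determine the best possible performance, and that Maronna's estimator loses their information. For textures with a lower tail of exponent $\alpha<1$, and randomly oriented interferers under Assumption 1 below, we prove the following.

- The critical number of snapshots is $q^{1-\alpha}N^\alpha$. At this scale, an explicit beamformer matches a lower bound that holds even when the interfering waveforms are known.
- For the texture of [1], fixed $q$ and $N/n\to c\in(0,1)$, this beamformer has excess output power $O(1/n)$ in probability, up to an arbitrarily slowly growing factor. Every beamformer computed from the scatter estimator of [1] has excess bounded away from zero.

Using snapshots as a basis for the interference goes back to Hung and Turner [11]. That a few low-variance samples can dominate an estimation problem is known for means [12]. Ranking points by how well the others represent them is used for outlier detection in [13].

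## 2. Background

### 2.1 Signal model and excess output power

We use the model of [1], with unit noise level and $m=q+1$ sources:
$$x_j=\sqrt{p_1}\,a\,z_{0j}+F_{\rm I}z_j+\sqrt{\tau_j}\,o_j,\qquad j=1,\dots,n.$$
The unit steering vector $a\in\mathbb C^N$ is known, and $F_{\rm I}\in\mathbb C^{N\times q}$ describes the interferers. The waveforms $z_{0j}\in\mathbb C$ and $z_j\in\mathbb C^q$ are standard complex Gaussian, $o_j$ is uniform on the sphere of radius $\sqrt N$, and $\tau_j>0$ has mean one. All are independent. With $F=[\sqrt{p_1}a,\ F_{\rm I}]$, the covariance is $\mathbf C_N=I+FF^H$.

Write $F_{\rm I}=ab^H+U$ with $U^Ha=0$, and set
$$G=U^HU,\qquad K=G+G^2,\qquad r=(I+G)^{-1}b.$$
A distortionless beamformer has the form $h=a-g$ with $g\perp a$. Its output power
$$\rho(h)=h^H\mathbf C_Nh=1+p_1+\|g\|^2+\|b-U^Hg\|^2$$
takes the oracle value $\rho_{\min}$ at $g=Ur$. Its excess is therefore
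$$\Delta(h)=\rho(h)-\rho_{\min}=\|g-Ur\|^2+\|U^H(g-Ur)\|^2. \tag{1}$$
The nonadaptive beamformer $h=a$ has $\Delta(a)=r^HKr$.

As in the design of [1], no array manifold is used for the interferers. We express this by taking $U=QU_0$, where $U_0$ is deterministic and $Q$ is an independent Haar unitary fixing $a$. Our lower bounds allow the beamformer to know $p_1$, $b$, $G$ and the texture law, unless stated otherwise.

If a rule commutes with unitaries fixing $a$, the law of its excess does not depend on $Q$. For such rules, including that of [1] and ours, the results hold at each fixed geometry. Rules that fit a calibrated manifold can evade the lower bounds at geometries on that manifold.

### 2.2 Beamforming from a robust scatter estimator

Maronna's estimator $\hat{\mathbf C}_{\rm R}$ is the positive definite fixed point of
$$\Phi(V)=\frac1n\sum_{j=1}^n u\Big(\frac1Nx_j^HV^{-1}x_j\Big)x_jx_j^H .$$
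It does not exist when $n<N$. We take $u$ positive, nonincreasing and continuously differentiable on $[0,\infty)$. For $\phi(x)=xu(x)$ we require, with some constant $C$,
$$1<\phi_\infty:=\lim_{x\to\infty}\phi(x)<\infty,\qquad \phi'(x)\ge e^{-C(1+x)}. \tag{2}$$
The choice $u(x)=(1+\kappa)/(\kappa+x)$ of [1] qualifies for every $\kappa>0$.

The beamformers of [1] are proportional to $(I+\sum_{i\le m}w_i\mathbf u_i\mathbf u_i^H)a$. Here the $\mathbf u_i$ are the leading eigenvectors of $\hat{\mathbf C}_{\rm R}$, and the weights are optimized over a bounded box on which $w_i\ge-1+\xi$, $\xi>0$.

## 3. Performance Limits and Optimal Beamformer Design

### 3.1 A barrier for Maronna's estimator

All limits are taken as $N\to\infty$ under the following conditions.

**Assumption 1.**

a. The $\tau_j$ are i.i.d. from a fixed law with $\mathbb E\tau=1$ and $\mathbb E\tau^2<\infty$. The density of $\log\tau$ is absolutely continuous and has finite Fisher information.

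b. $\mathbb P(\tau\le x)\sim\ell x^\alpha$ as $x\downarrow0$, with $\ell>0$ and $0<\alpha<1$.

c. $n\to\infty$, $n=O(N)$ and $1\le q=o(n)$.

d. The numbers $p_1$ and $\|b\|$ and the eigenvalues of $G$ stay in a fixed compact subset of $(0,\infty)$.

Conditions a and b cover the texture of [1] and gamma textures of shape below one. The lower bound on $\|b\|$ excludes the trivial case in which $h=a$ is already asymptotically optimal.

Our first result rules out every way of processing $\hat{\mathbf C}_{\rm R}$.

**Theorem 1 (Barrier for Maronna's Estimator).** *Let Assumption 1 hold with $q$ fixed and $N/n\to c\in(0,1)$, and let $u$ be as in Section 2.2. For every $B\ge0$ there is $\varepsilon_0>0$ with the following property. Let $\hat h$ be any measurable function of $\hat{\mathbf C}_{\rm R}$ and of a message with at most $2^{BN}$ values, computed in any way from the snapshots. Then*
$$\mathbb P\big(\Delta(\hat h)\ge\varepsilon_0\big)\to1 .$$

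*Proof:* See Appendix B.

The theorem covers the family of [1] with any data-driven weights in the box. Indeed, the beamformer is Lipschitz in these weights, so a rounded copy of them can serve as the message. The proof rotates the quiet snapshots and compensates with the ordinary ones, leaving $\hat{\mathbf C}_{\rm R}$ exactly unchanged.

### 3.2 The smallest attainable excess $\mathcal E_n$

We now allow access to all snapshots. Define
$$\Lambda_n=\sum_{j=1}^n\frac{z_jz_j^H}{N\tau_j},\qquad \mathcal E_n=r^H(K^{-1}+\Lambda_n)^{-1}r .$$

**Theorem 2 (Lower Bound for All Beamformers).** *Let conditions a, c and d of Assumption 1 hold. Let $\hat h$ be any measurable function of the snapshots and of $z_1,\dots,z_n$.*

*(i) We have $\Delta(\hat h)\ge(1-o_P(1))\,\mathcal E_n$.*

*(ii) Suppose that $b$ is replaced by $b+n^{-1/2}\zeta$, where $\zeta\sim\mathcal{CN}(0,I_q)$ is independent and unknown. Then $\Delta(\hat h)$ is at least of order $q/n$, in the sense that $q/(n\Delta(\hat h))=O_P(1)$.*

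*Proof:* See Appendix C.

To describe $\mathcal E_n$, put
$$n_*=\frac{q^{1-\alpha}N^\alpha}{\ell},\qquad \omega=\Big(\frac n{n_*}\Big)^{1/\alpha}.$$

**Theorem 3 (Snapshot Rule and Stable Limit).** *Under Assumption 1, both $(1+\omega)\mathcal E_n$ and its reciprocal are $O_P(1)$. If $\omega\to0$, then $\mathcal E_n=\Delta(a)-o_P(1)$. If $q$ is fixed, then $\Lambda_n/\omega$ converges in law to the $\alpha$-stable random matrix $\Xi$ defined by*
$$\mathbb E\,e^{-\operatorname{tr}(A\Xi)}=\exp\!\big(-q^{1-\alpha}\,\Gamma(1-\alpha)\,\mathbb E(z_1^HAz_1)^\alpha\big),\qquad A\succeq0. \tag{3}$$

*Proof:* See Appendix D.

A heavy lower tail is essential. If $\mathbb E[1/\tau]<\infty$, as with a fixed thermal floor, then $\mathbb E\,r^H\Lambda_nr=O(1)$. The inequality $\mathcal E_n\ge\|r\|^4/\big(r^H(K^{-1}+\Lambda_n)r\big)$ and Theorem 2 then exclude oracle performance for all $n=O(N)$.

### 3.3 Attaining the bound and proposed algorithm

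The norm of a very quiet snapshot is dominated by the sources, so it does not reveal the texture. The distance from that snapshot to the span of the others removes most of the source contribution. Algorithm 1 selects snapshots by this distance. It needs $q$, but not the powers, the noise level or the texture law.

> **Algorithm 1: Quiet-Snapshot MVDR Beamformer**
>
> Given $L$, let $p=\lceil n/L\rceil$, $k=\lceil qL\rceil$ and $\tilde x_j=(I-aa^H)x_j$.
>
> 1. Form the sample covariance $\hat S$ of the last $p$ snapshots.
> 2. Among the first $n'=n-p$ indices, let $\mathcal P$ contain the $p$ with smallest $\|\tilde x_j\|$.
> 3. For $j\in\mathcal P$, compute the squared distance $d_j$ from $\tilde x_j$ to $\operatorname{span}\{\tilde x_l:l\in\mathcal P,\ l\ne j\}$. Let $\mathcal S$ contain the $k$ indices with smallest $d_j$.
> 4. Return the minimizer $\hat h_{\rm Q}$ of $h^H\hat Sh$ over $h\in a+\operatorname{span}\{\tilde x_j:j\in\mathcal S\}$.

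The numbers $1/d_j$ are the diagonal entries of one inverse Gram matrix.

**Theorem 4 (Attainment).** *Let Assumption 1 hold, and let $L\to\infty$ with $L\le\log(n/q)$. Then*
$$\Delta(\hat h_{\rm Q})\le(1+o_P(1))\,\mathcal E_n+O_P(qL^2/n).$$

*Proof:* See Appendix E.

Since $qL^2/n\to0$, Theorems 2–4 show that the excess can tend to zero in probability if and only if $n/n_*\to\infty$. If $n/n_*\to0$, nothing asymptotically improves on $h=a$. Whenever $\omega qL^2/n\to0$, and in particular when $n\asymp n_*$, we have $\Delta(\hat h_{\rm Q})/\mathcal E_n\to1$ in probability. Theorem 2(ii) shows that, when $b$ is unknown, the second term can be improved by at most the factor $L^2$.

## 4. Example: The Student-Type Texture

The values in this section are evaluations of the theorems, not simulations. The experiments of [1] use $\tau=\frac35t_5^2$, where $t_5$ is a Student variable with five degrees of freedom. Then $\mathbb E\tau^2=9$, the score of $\log\tau$ is bounded, and
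$$\alpha=\frac12,\qquad \ell=\frac{16}{3\sqrt3\,\pi},\qquad n_*\approx1.02\sqrt{qN}.$$

For one interferer, the right side of (3) is $e^{-\pi\sqrt A/2}$. Thus $\Xi$ has the law of $\pi^2/(8\mathcal N^2)$, with $\mathcal N$ real standard normal. If $G$ is fixed and $n/\sqrt N\to\lambda\in(0,\infty)$, then
$$\frac{\Delta(\hat h_{\rm Q})}{\Delta(a)}\ \Longrightarrow\ \frac{\mathcal N^2}{\mathcal N^2+\frac{32}{27}K\lambda^2},$$
and no beamformer has a stochastically smaller limit. For $G=1$, about $1.27\sqrt N$ snapshots remove half of the excess with limiting probability $0.95$.

For fixed $q$, and with $L$ growing slowly enough, the results give the following comparison.

| Snapshots | Excess of Algorithm 1 | Excess of any rule based on $\hat{\mathbf C}_{\rm R}$ |
|---|---|---|
| $n\ll\sqrt N$ | $\Delta(a)+o_P(1)$, optimal | undefined |
| $n\asymp\sqrt N$ | random, of order one, optimal | undefined |
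| $\sqrt N\ll n\ll N$ | of order $N/n^2$, optimal | undefined |
| $N/n\to c\in(0,1)$ | $O_P(L^2/n)$, optimal up to $L^2$ | at least a constant |

## 5. Conclusion

Under Assumption 1 and a random interferer orientation, the lower tail of the texture sets the training requirement of MVDR beamforming at $q^{1-\alpha}N^\alpha$ snapshots. In the proportional regime of [1], the data then allow oracle performance, but no processing of Maronna's estimator achieves it. Theorem 1 does not cover regularized estimators or unbounded weights such as Tyler's. The sharp constant in the $q/n$ term also remains open.

## References

[1] L. Yang, S. Chai and M. Ma, "Robust high-dimensional MVDR beamforming under heavy-tailed noise via spiked covariance modeling," arXiv:2609.27552, 2026.

[2] I. S. Reed, J. D. Mallett and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, 1974.

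[3] I. P. Kirsteins and D. W. Tufts, "Adaptive detection using low rank approximation to a data matrix," *IEEE Trans. Aerosp. Electron. Syst.*, 1994.

[4] L. Yang, M. R. McKay and R. Couillet, "High-dimensional MVDR beamforming: Optimized solutions based on spiked random matrix models," *IEEE Trans. Signal Process.*, 2018.

[5] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Statist.*, 1976.

[6] R. Couillet, "Robust spiked random matrices and a robust G-MUSIC estimator," *J. Multivariate Anal.*, 2015.

[7] D. Hong, F. Yang, J. A. Fessler and L. Balzano, "Optimally weighted PCA for high-dimensional heteroscedastic data," arXiv:1810.12862.

[8] J. K. Behne and G. Reeves, "Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity," arXiv:2106.11950.

[9] Y. Zhang and M. Mondelli, "Matrix denoising with doubly heteroscedastic noise: Fundamental limits and optimal spectral methods," arXiv:2405.13912.

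[10] Z. Cheng, S. Chen and D. Song, "Fundamental limits of adaptive beamforming under finite training," arXiv:2609.06136, 2026.

[11] E. K. L. Hung and R. M. Turner, "A fast beamforming algorithm for large arrays," *IEEE Trans. Aerosp. Electron. Syst.*, 1983.

[12] F. Chierichetti, A. Dasgupta, R. Kumar and S. Lattanzi, "Learning entangled single-sample Gaussians," *Proc. SODA*, 2014.

[13] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Statist.*, 2012.

[14] J. Hájek and Z. Šidák, *Theory of Rank Tests*, Academic Press, 1967.

[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[16] J. T. Kent and D. E. Tyler, "Redescending M-estimates of multivariate location and scatter," *Ann. Statist.*, 1991.

## Appendix A. Preliminaries

The positive constants $C$ and $\delta$ do not depend on $N$ and may change between lines. "With high probability" means with probability tending to one.

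**Reduction to Gaussian noise vectors.** We use the following classical fact [14, Ch. VI]. If a density $\varphi$ is absolutely continuous with finite Fisher information, $\max_j|\epsilon_j|\to0$ and $\sum_j\epsilon_j^2=O(1)$, then $\prod_j\varphi(\cdot+\epsilon_j)$ is contiguous to $\prod_j\varphi$.

Take independent $\Gamma_j\sim\mathrm{Gamma}(N,1)$, and set $w_j=\sqrt{\Gamma_j/N}\,o_j$ and $\tau_j'=N\tau_j/\Gamma_j$. Then $w_j\sim\mathcal{CN}(0,I)$ and $\sqrt{\tau_j}o_j=\sqrt{\tau_j'}w_j$. Given the $w_j$, the variable $\log\tau_j'$ has density $\varphi(\cdot+\epsilon_j)$, where $\varphi$ is the density of $\log\tau$ and $\epsilon_j=\log(\Gamma_j/N)$.

We have $\sum_j\epsilon_j^2=O_P(n/N)=O_P(1)$, and $\max_j|\epsilon_j|\le N^{-1/3}$ with high probability. Applied conditionally, the fact shows that our model is contiguous to the one in which the $\tau_j'$ are i.i.d. copies of $\tau$, independent of the $w_j$.

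Contiguity preserves high-probability, $o_P$ and $O_P$ statements. Replacing $\tau_j$ by $\tau'_j$ multiplies $\mathcal E_n$ by $1+o_P(1)$. Theorem 3 involves only $(z_j,\tau_j)$. We may therefore assume from now on that the noise is $\sqrt{\tau_j}w_j$, with independent standard Gaussian $w_j$. We write $\tilde w_j=(I-aa^H)w_j$.

**Gaussian matrices.** We use two standard facts.

**(G1)** Let $W$ be a $d\times p$ standard complex Gaussian matrix. With probability at least $1-2e^{-t^2}$, every unit vector $v$ satisfies $\big|\|Wv\|-\sqrt d\big|\le C(\sqrt p+t)$. Also $\mathbb E\|WD^{1/2}\|^2\le C(\operatorname{tr}D+d\|D\|)$ for $D\succeq0$. See [15, Chs. 4 and 8].

**(G2)** Let $W$ be $d\times p$, with independent $\mathcal{CN}(0,\Sigma_j)$ columns, $\Sigma_j\preceq CI$, and $p\ge(1+\delta)d$. With probability at least $1-e^{-p}$, $\|W\|\le C'\sqrt p$. If also $\Sigma_j\succeq\delta I$, then $WW^H\succeq\delta'pI$ with probability at least $1-2e^{-p}$.

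The upper bound in (G2) is the usual net estimate. For the lower bound, a density bound gives $\mathbb P(\|W^Hv\|\le2t\sqrt p)\le(Ct)^{2p}$ for each unit $v$. Sum this over a $(t/C')$-net of size $(3C'/t)^{2d}$ and take $t$ small.

**Two identities.** Suppose $\|E^HE-I\|+\|U^HE\|=o(1)$. Since $G\succeq\delta I$, the vector $f=Uy+Ev$ satisfies, uniformly in $y$ and $v$,
$$\begin{aligned}\|f\|^2&=(1+o(1))\,(y^HGy+\|v\|^2),\\ \|f\|^2+\|U^Hf\|^2&=(1+o(1))\,(y^HKy+\|v\|^2).\end{aligned}\tag{4}$$
For $\Lambda\succ0$, completing the square gives
$$\min_y\big\{(y-r)^HK(y-r)+y^H\Lambda^{-1}y\big\}=r^H(K^{-1}+\Lambda)^{-1}r. \tag{5}$$

## Appendix B. Proof of Theorem 1

Let $c_N=N/n$. Choose $\tau_0\in(0,1)$ such that
$$\gamma:=\mathbb P(\tau_0\le\tau\le1/\tau_0)>\max(c,1/\phi_\infty).$$
Split the indices into $\mathcal I_1,\mathcal I_2,\mathcal I_3$ according to whether $\tau_j$ is below, inside or above this interval. We condition on the textures, and may assume that $|\mathcal I_2|/n\to\gamma$ and $\sum_j\tau_j\le2n$. Given $F$, the snapshots are independent $\mathcal{CN}(0,\Sigma_j)$ vectors with $\Sigma_j=FF^H+\tau_jI$. Call their law $\mathbb P_F$.

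**Step 1: a typical event.** We use the monotone iteration familiar from [5], [16]. For data of rank $N$, the map $\Phi$ preserves the positive semidefinite order, and $\Phi(\lambda V)\prec\lambda\Phi(V)$ for $\lambda>1$. Let $V_1,V_2$ be fixed points and let $\lambda$ be minimal with $V_1\preceq\lambda V_2$. If $\lambda>1$, then $V_1\preceq\Phi(\lambda V_2)\prec\lambda V_2$, which contradicts minimality. By symmetry, the fixed point is unique.

Put $S=\frac1n\sum_{j\in\mathcal I_2}x_jx_j^H/\tau_j$, and let $S_{(j)}$ omit the $j$th term. By (G2), all these matrices have spectrum in $[\delta,C]$ with high probability. For $j\in\mathcal I_2$, the matrix $\Sigma_j/\tau_j-I$ has bounded trace. Concentration of Gaussian quadratic forms therefore gives, uniformly in $j\in\mathcal I_2$,
$$\frac{x_j^HS_{(j)}^{-1}x_j}{n\tau_j}=\frac1n\operatorname{tr}S^{-1}+o_P(1).$$
By the Sherman–Morrison formula, the numbers $x_j^HS^{-1}x_j/(n\tau_j)$ agree up to $o_P(1)$. They sum to $N$, so they converge uniformly to $c/\gamma$.

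At $V=\delta_1S$, the argument of $u$ for $j\in\mathcal I_2$ is thus $(1+o_P(1))\tau_j/(\gamma\delta_1)$. Since $\gamma\phi_\infty>1$, the corresponding weight is at least $\delta_1/\tau_j$ when $\delta_1$ is a small constant. Hence $\Phi(\delta_1S)\succeq\delta_1S$. The iterates of $\Phi$ from $\delta_1S$ increase and are bounded by $u(0)\frac1n\sum_jx_jx_j^H$. So $\hat{\mathbf C}_{\rm R}$ exists and dominates $\delta_1S$.

Together with (G1) and (G2), this shows that the following event $\mathcal T_F$ has high probability, uniformly in the orientation:
$$\max_jx_j^H\Sigma_j^{-1}x_j\le2N,\qquad \frac1n\sum_j\frac{x_jx_j^H}{1+\tau_j}\preceq CI,\qquad S\succeq\delta I,\qquad\hat{\mathbf C}_{\rm R}\succeq\delta I. \tag{6}$$
On this event, $\mu_j:=x_j^H\hat{\mathbf C}_{\rm R}^{-1}x_j/N\le C(1+\tau_j)$.

**Step 2: coordinates in which the estimator is explicit.** Let $Y$ have columns $y_j=\sqrt{u(\mu_j)}\,x_j$, and put $H=Y^H(YY^H)^{-1}Y$. Then
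$$\hat{\mathbf C}_{\rm R}=\frac{YY^H}n,\qquad H_{jj}=c_N\phi(\mu_j),\qquad x_j=s_jy_j,\qquad s_j=u\big(\phi^{-1}(H_{jj}/c_N)\big)^{-1/2}.$$
Let $\mathcal Y$ be the open set of rank-$N$ matrices with $0<H_{jj}<c_N\phi_\infty$ for all $j$. For any $Y\in\mathcal Y$, substitution shows that the data $x_j=s_jy_j$ have Maronna estimator $YY^H/n$. By uniqueness, $Y\mapsto X=[x_1,\dots,x_n]$ is an injective $C^1$ map on $\mathcal Y$.

This map preserves the direction of each column. In the coordinates $t_j=\log\|y_j\|^2$, it sends $t_j$ to $t_j+\log s_j^2$, and
$$\frac{\partial H_{jj}}{\partial t_l}=\mathbf 1_{j=l}H_{jj}-|H_{jl}|^2=:\mathcal L_{jl}.$$
Because $H$ is a projection, $\mathcal L$ is a graph Laplacian, so $\mathcal L\succeq0$. The Jacobian of $Y\mapsto X$ is $\mathcal J(Y)\prod_js_j^{2N}$, where
$$\mathcal J=\det\big(I+\operatorname{diag}(\chi_j)\mathcal L\big),\qquad \chi_j=\frac{|u'(\mu_j)|}{c_Nu(\mu_j)\phi'(\mu_j)}.$$

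Positivity and Hadamard's inequality give $1\le\mathcal J\le\prod_j(1+\chi_j)$. The ratio $|u'|/u$ is continuous, and is less than $1/x$ at $x$ because $\phi'>0$. It is therefore bounded. By (2), $\log(1+\chi_j)\le C(1+\mu_j)$, so $\mathcal J\le e^{CN}$ on $\mathcal T_F$.

The density of $Y$ on $\mathcal Y$ is
$$\pi_F(Y)=\mathcal J(Y)\prod_j\frac{s_j^{2N}\exp(-x_j^H\Sigma_j^{-1}x_j)}{\pi^N\det\Sigma_j}. \tag{7}$$

**Step 3: a transformation that preserves the estimator.** Let $R$ be unitary, with $Ra=a$, $\operatorname{rank}(R-I)\le2$ and $\|R-I\|\le\vartheta$, where $\vartheta$ is a small constant. Write $Y=(Y_1,Y_2,Y_3)$ according to the three index sets, and put $A_i=Y_iY_i^H/n$. On $\mathcal T_F$, the $\mu_j$ are bounded on $\mathcal I_1\cup\mathcal I_2$. So (6) gives $A_1,A_2\preceq CI$ and $A_2\succeq\delta I$. Define
$$A_2'=A_2+A_1-RA_1R^H,\qquad T=A_2^{1/2}\big(A_2^{-1/2}A_2'A_2^{-1/2}\big)^{1/2}A_2^{-1/2},$$
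$$\Psi(Y)=(RY_1,\ TY_2,\ Y_3).$$
For small $\vartheta$ we have $A_2'\succ0$, and $T-I$ has rank at most 4 and norm at most $C\vartheta$. Since $TA_2T^H=A_2'$, the map $\Psi$ preserves $YY^H$. It is injective, because its value determines in turn $Y_1$, $A_2$, $T$ and $Y_2$.

To find its Jacobian, fix $Y_1$ and write $Y_2=\sqrt nA_2^{1/2}\Omega$ with $\Omega\Omega^H=I$. Lebesgue measure is proportional to $(\det A_2)^{|\mathcal I_2|-N}\,dA_2\,d\Omega$, where $d\Omega$ is the invariant measure. The map translates $A_2$ and multiplies $\Omega$ by a unitary that does not depend on $\Omega$. Hence
$$\operatorname{Jac}\Psi=(\det A_2'/\det A_2)^{|\mathcal I_2|-N}\ge e^{-CN}.$$

**Step 4: comparison of densities.** Primes now denote quantities at $\Psi(Y)$ under the parameter $RF$. Let $W_j$ equal $R$, $T$ or $I$ on $\mathcal I_1$, $\mathcal I_2$ or $\mathcal I_3$, respectively. Then
$$H_{jj}'-H_{jj}=\frac1n\,y_j^H\big(W_j^H\hat{\mathbf C}_{\rm R}^{-1}W_j-\hat{\mathbf C}_{\rm R}^{-1}\big)y_j .$$
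The middle matrix vanishes on $\mathcal I_3$. On each of the other two sets it is a single matrix of rank at most 8 and norm at most $C\vartheta$. As $A_1,A_2\preceq CI$, we obtain $\sum_j|H_{jj}'-H_{jj}|\le C\vartheta$.

On $\mathcal I_1\cup\mathcal I_2$, the values $H_{jj}$ stay a fixed distance below $c_N\phi_\infty$. We can therefore fix $\vartheta$ so small that $\Psi(Y)\in\mathcal Y$ and
$$\sum_j|\log(s_j'/s_j)|\le C. \tag{8}$$

We have $\Sigma_j'=R\Sigma_jR^H$ and $x_j'=(s_j'/s_j)W_jx_j$. Set
$$\psi_j=x_j^H\Sigma_j^{-1}x_j,\qquad \bar\psi_j=(W_jx_j)^H(\Sigma_j')^{-1}W_jx_j .$$
On $\mathcal I_1$ we have $\bar\psi_j=\psi_j$, however small $\tau_j$ is. For the other indices, let $P_F$ be the projection onto the range of $F$. Since $(\Sigma_j')^{-1}\preceq I/\tau_j$ and $\Sigma_j^{-1}\succeq(I-P_F)/\tau_j$,
$$\bar\psi_j-\psi_j\le\tau_j^{-1}x_j^H\big(|T^HT-I|+P_F\big)x_j .$$
The matrix in parentheses is positive semidefinite with bounded trace, and $\tau_j\ge\tau_0$. So (6) gives $\sum_j(\bar\psi_j-\psi_j)_+\le CN$. With $\psi_j\le2N$ and (8), it follows that
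$$\sum_j\big[(s_j'/s_j)^2\bar\psi_j-\psi_j\big]\le CN .$$

Insert these bounds in (7), using $\mathcal J'\ge1$ and $\det\Sigma_j'=\det\Sigma_j$. On $\mathcal T_F$ we get
$$\pi_{RF}(\Psi(Y))\operatorname{Jac}\Psi\ge e^{-CN}\pi_F(Y).$$
Since $\Psi$ is injective and preserves $\hat{\mathbf C}_{\rm R}$, every Borel set $\mathcal A$ of matrices satisfies
$$\mathbb P_F\big(\{\hat{\mathbf C}_{\rm R}\in\mathcal A\}\cap\mathcal T_F\big)\le e^{CN}\,\mathbb P_{RF}\big(\hat{\mathbf C}_{\rm R}\in\mathcal A\big). \tag{9}$$

**Step 5: a volume bound.** Each value of $\hat{\mathbf C}_{\rm R}$ determines a list of at most $2^{BN}$ candidates for $g$. Let $\mathcal A_U$ be the set of matrices whose list comes within distance $\varepsilon$ of $Ur$. By (1), $\Delta(\hat h)\le\varepsilon^2$ implies $\hat{\mathbf C}_{\rm R}\in\mathcal A_U$.

Let $v_1=Ur/\|Ur\|$, and draw a uniform unit vector $v_2$ orthogonal to $a$ and to the range of $U$. Let $R$ rotate $v_1$ towards $v_2$ by the angle $\vartheta$ and fix their orthogonal complement. Then
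$$Ur=\cos\vartheta\,RUr-\|Ur\|\sin\vartheta\,Rv_2 .$$
By unitary invariance, given $RU$, the vector $Rv_2$ is uniform on the unit sphere of a space of complex dimension $N-m$. So $Ur$ is conditionally uniform on a sphere whose radius is bounded below. A ball of radius $\varepsilon$ contains at most a fraction $(C\varepsilon)^{2(N-m)-1}$ of this sphere.

Apply (9) to $\mathcal A_U$ and average over $U$ and $v_2$. On the right side, the law of the list depends only on $RU$. Therefore
$$\mathbb P\big(\Delta(\hat h)\le\varepsilon^2\big)\le o(1)+e^{CN}2^{BN}(C\varepsilon)^{2(N-m)-1},$$
which tends to zero for a small constant $\varepsilon$. ∎

## Appendix C. Proof of Theorem 2

We also reveal the textures, and condition on $Z=[z_1,\dots,z_n]$ and $D=\operatorname{diag}(\tau_j)$. The projected data are $\tilde X=UZ+\tilde WD^{1/2}$.

**Part (i).** The weighted least squares estimate of $U$ is
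$$\hat U=\tilde XD^{-1}Z^H(ZD^{-1}Z^H)^{-1}=U+E\Lambda_n^{-1/2},$$
where $\sqrt NE$ has $q$ independent standard Gaussian columns in $a^\perp$. The residual $\tilde X-\hat UZ$ and the row $a^HX$ are independent of $(U,E)$. The pair $(U,\hat U)$ is jointly invariant under unitaries fixing $a$. Given all observations, the law of $U$ is therefore invariant under unitaries fixing $a$ and each column of $\hat U$.

Write $\hat h=a-\hat Uy-g_\perp$, with $g_\perp$ orthogonal to $a$ and to the range of $\hat U$. Put $f=\hat Uy-Ur$ and $\Delta_0=\|f\|^2+\|U^Hf\|^2$. The component of $f$ orthogonal to that range has a conditionally uniform direction in dimension $N-m$. Hence
$$|g_\perp^Hf|\le O_P(N^{-1/2})\,\|g_\perp\|\,\|f\|.$$
By the same invariance, the conditional mean of $\|U^Hg_\perp\|^2$ is at most $\|g_\perp\|^2\operatorname{tr}G/(N-m)=o(1)\|g_\perp\|^2$. Expanding (1) gives
$$\Delta(\hat h)\ge\Delta_0-o_P(1)\|g_\perp\|\sqrt{\Delta_0}+\|g_\perp\|^2\ge(1-o_P(1))\Delta_0 .$$

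Finally, $f=U(y-r)+E\Lambda_n^{-1/2}y$. Since $q=o(N)$, (G1) shows that (4) applies. With (5), this gives $\Delta_0\ge(1-o_P(1))\mathcal E_n$.

**Part (ii).** Reveal $U$ as well, and let $b'=b+n^{-1/2}\zeta$. Only the values $a^Hx_j$ carry information about $b'$. They equal $b'^Hz_j$ plus independent Gaussian errors of variance $p_1+\tau_j$. The posterior of $b'$ is thus Gaussian, with precision at most $nI+ZZ^H/p_1$. This is at most $CnI$ with high probability.

By (1), $\Delta(\hat h)\ge\|g-U(I+G)^{-1}b'\|^2$, and the singular values of $U(I+G)^{-1}$ are bounded below. By Anderson's inequality, a Gaussian measure gives the most mass to a ball centered at its mean. So $\Delta(\hat h)$ is conditionally stochastically at least $\|\zeta'\|^2/(Cn)$, with $\zeta'\sim\mathcal{CN}(0,I_q)$. Since $q/\|\zeta'\|^2=O_P(1)$, the claim follows. ∎

## Appendix D. Proof of Theorem 3

Set
$$\eta_j=N\tau_j,\qquad\theta=\frac q\omega=N\Big(\frac q{\ell n}\Big)^{1/\alpha},\qquad e_j=\frac{\eta_j}\theta,\qquad\bar\omega=1+\omega .$$
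Assumption 1b gives
$$n\,\mathbb P(e_1\le x)\le Cqx^\alpha\ \text{ for all }x>0,\qquad n\,\mathbb P(e_1\le x)\sim qx^\alpha\ \text{ if }qx^\alpha/n\to0. \tag{10}$$

**Lemma 1.** *Let $n/2\le n'\le n$ and $M=K^{-1}+\Lambda_{n'}$.*

*(i) $\|M^{-1}\|=O_P(1/\bar\omega)$.*

*(ii) For $x>0$, $\ \mathbb E\big\|\sum_{j\le n:\,e_j>x}z_jz_j^H/\eta_j\big\|\le C\omega(x^{\alpha-1}+x^{-1})$.*

*(iii) Fix $\epsilon>0$, and let $\Pi$ project onto the orthogonal complement of $\{z_j:j\le n',\ e_j\le\epsilon\}$. Then $\mathbb E(I-\Pi)\preceq C\epsilon^\alpha I$ and $\|\Pi\Lambda_{n'}\Pi\|=O_P(\omega)$. Moreover, $\Pi\preceq O_P(\bar\omega)\,M^{-1}$.*

*Proof.* (i) Fix a large $x$. By (10), at least $qx^\alpha/4$ indices $j\le n'$ have $e_j\le x$. By (G1), the sum of $z_jz_j^H$ over them dominates $qx^\alpha I/8$. Both statements fail with a limiting probability that tends to zero as $x\to\infty$. When they hold, $\Lambda_{n'}\succeq\omega x^{\alpha-1}I/8$. Also $K^{-1}\succeq\delta I$.

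(ii) Apply (G1) conditionally, with diagonal weights $\mathbf 1_{e_j>x}/\eta_j$. These are at most $1/(\theta x)$. Their expected sum is at most
$$\theta^{-1}\int_x^\infty t^{-2}\,n\,\mathbb P(e_1\le t)\,dt\le C\omega x^{\alpha-1}.$$

(iii) By unitary invariance, $\mathbb E(I-\Pi)$ is a multiple of $I$. Its trace is at most $Cq\epsilon^\alpha$ by (10). The second claim follows from (ii). For the third, Cauchy–Schwarz gives $\|\Pi v\|^4\le(v^HM^{-1}v)(v^H\Pi M\Pi v)$, so $\Pi\preceq\|\Pi M\Pi\|\,M^{-1}$. ∎

Now take $n'=n$. Part (i) gives $\bar\omega\mathcal E_n=O_P(1)$. By (iii), $\|\Pi r\|^2\ge\|r\|^2/2$ with probability at least $1-C\epsilon^\alpha$, and $\|\Pi r\|^2\le O_P(\bar\omega)\mathcal E_n$. As $\epsilon$ is arbitrary, $1/(\bar\omega\mathcal E_n)=O_P(1)$.

If $\omega\to0$, use $\mathcal E_n\ge2\operatorname{Re}y^Hr-y^HMy$ with $y=\Pi Kr$. This gives
$$r^HKr\ge\mathcal E_n\ge r^HKr-C\|(I-\Pi)Kr\|^2-O_P(\omega).$$
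The squared norm has mean at most $C\epsilon^\alpha$. Hence $\mathcal E_n=\Delta(a)-o_P(1)$.

For fixed $q$ and $A\succeq0$, let $v=z_1^HAz_1/q$. The variable $\operatorname{tr}(A\Lambda_n)/\omega$ is a sum of $n$ independent copies of $v/e_1$. By (10) and dominated convergence,
$$n\,\mathbb E\big[1-e^{-v/e_1}\big]=\int_0^\infty e^{-t}\,n\,\mathbb P(e_1\le v/t)\,dt\ \longrightarrow\ q\,\Gamma(1-\alpha)\,\mathbb Ev^\alpha .$$
The Laplace transform of $\Lambda_n/\omega$ therefore converges to (3). This limit is continuous at $A=0$, which proves convergence in law. ∎

## Appendix E. Proof of Theorem 4

We keep the notation of Appendix D. Since $q/n\le e^{-L}$, we have $k=o(p)$. Also $p=o(n)$. Let $J=\{j\le n':e_j\le L\}$. By (10), $|J|=(1+o_P(1))qL^\alpha$. For an index set $\mathcal B$, write $\Lambda_{\mathcal B}=\sum_{j\in\mathcal B}z_jz_j^H/\eta_j$. When this matrix is invertible,
$$\min\Big\{\sum_{j\in\mathcal B}\eta_j|\beta_j|^2:\ \sum_{j\in\mathcal B}\beta_jz_j=y\Big\}=y^H\Lambda_{\mathcal B}^{-1}y. \tag{11}$$

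There are $\binom np=e^{o(N)}$ possible sets $\mathcal P$. By (G1) and a union bound, $E=N^{-1/2}[\tilde w_j]_{j\in\mathcal P}$ satisfies $\|E^HE-I\|+\|U^HE\|=o_P(1)$. Thus (4) applies although $\mathcal P$ depends on the data.

**Step 1: $J\subset\mathcal P$ with high probability.** By (G1), with high probability every $j$ satisfies
$$\eta_j/2\le\|\tilde x_j\|^2\le C(q+\log n)+4\eta_j .$$
The lower bound uses only the component orthogonal to the range of $U$. Every $j\in J$ then has $\|\tilde x_j\|^2\le t:=C(q+\log n)+4L\theta$. Any index with $\|\tilde x_l\|^2\le t$ has $\eta_l\le2t$. Since $n=O(N)$, the expected number of indices with $\eta_l\le 2t$ is at most
$$Cn\Big(\frac tN\Big)^\alpha\le Cn\Big(\frac{q+\log n}n\Big)^\alpha+CqL^\alpha=o(n/L).$$
So with high probability fewer than $p$ indices have $\|\tilde x_l\|^2\le t$, and $J\subset\mathcal P$.

**Step 2: $J\subset\mathcal S$ with high probability.** Since $|J|/q\to\infty$ in probability, (G1) gives, with high probability,
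$$\sum_{j\in J}z_jz_j^H\succeq\tfrac12|J|\,I,\qquad\max_{j\in J}\|z_j\|^2\le\tfrac14|J| .$$
Hence $\Lambda_{J\setminus\{j\}}\succeq|J|I/(4L\theta)$ and $z_j^H\Lambda_{J\setminus\{j\}}^{-1}z_j\le L\theta$ for every $j\in J$.

Represent $z_j$ through the other waveforms in $J$ as in (11), and subtract the same combination of snapshots from $\tilde x_j$. The sources cancel, so (4) yields
$$d_j\le2(\eta_j+L\theta)\le4L\theta,\qquad j\in J.$$
Conversely, (4) gives $d_l\ge\eta_l/2$ for every $l\in\mathcal P$. Thus $d_l\le4L\theta$ forces $e_l\le8L$. By (10), only $O_P(qL^\alpha)=o_P(k)$ indices satisfy this, so $J\subset\mathcal S$.

**Step 3: the best beamformer in the selected space.** Let $h_{\mathcal S}$ minimize the true output power over $a+\operatorname{span}\{\tilde x_j:j\in\mathcal S\}$. Restricting to $g=\sum_{j\in J}\beta_j\tilde x_j$ and using (4), (11) and (5), we obtain
$$\Delta(h_{\mathcal S})\le(1+o_P(1))\,r^H(K^{-1}+\Lambda_J)^{-1}r .$$
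Let $M=K^{-1}+\Lambda_{n'}$. Lemma 1(ii) gives $\|\Lambda_{n'}-\Lambda_J\|=o_P(\omega)$. By Lemma 1(i), $K^{-1}+\Lambda_J\succeq(1-o_P(1))M$. Therefore
$$\Delta(h_{\mathcal S})\le(1+o_P(1))\,r^HM^{-1}r. \tag{12}$$

**Step 4: the cost of setting aside $p$ snapshots.** Those with $e_j>L$ add a matrix of norm $o_P(\omega)$ to $M$. They change $r^HM^{-1}r$ by $o_P(1/\bar\omega)$, and the same holds after the others have been added.

Let $Z_0$ contain the waveforms of the others, and let $n_0$ be their number. By (10), $\mathbb En_0\le CqL^{\alpha-1}=o(q)$. Along subsequences with bounded $q$, we have $n_0=0$ with high probability. So assume $q\to\infty$ and $n_0\ge1$. By the Woodbury identity, adding these terms lowers $r^HM^{-1}r$ by at most
$$\frac{\|Z_0^HM^{-1}r\|^2}{\lambda_{\min}(Z_0^HM^{-1}Z_0)} .$$

The matrix $Z_0$ is independent of $M$ and $\Pi$, so the numerator is $O_P(n_0/\bar\omega^2)$. By Lemma 1(iii), $\Pi$ has rank at least $q/2$ with probability at least $1-C\epsilon^\alpha$. On that event, (G1) gives $Z_0^H\Pi Z_0\succeq qI/4$ with high probability. The reciprocal of the denominator is then $O_P(\bar\omega/q)$.

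As $\epsilon$ is arbitrary, the decrease is $o_P(1/\bar\omega)$. By Theorem 3,
$$r^HM^{-1}r=(1+o_P(1))\,\mathcal E_n. \tag{13}$$

**Step 5: the final inversion.** Condition on $F$ and the first $n'$ snapshots. Choose a basis $V$ of the selected span with $V^H\mathbf C_NV=I_k$. Optimality of $h_{\mathcal S}$ gives $V^H\mathbf C_Nh_{\mathcal S}=0$. Therefore
$$\rho(\hat h_{\rm Q})-\rho(h_{\mathcal S})=\big\|(V^H\hat SV)^{-1}V^H\hat Sh_{\mathcal S}\big\|^2 .$$

For a fresh snapshot $x$ and any vector $v$,
$$\mathbb E|v^Hx|^4=2\,\mathbb E\big(\|F^Hv\|^2+\tau\|v\|^2\big)^2\le2\,\mathbb E\tau^2\,(v^H\mathbf C_Nv)^2 .$$
The vector $V^H\hat Sh_{\mathcal S}$ is an average of $p$ independent centered terms. Cauchy–Schwarz and $\rho(h_{\mathcal S})\le\rho(a)\le C$ then give $\mathbb E\|V^H\hat Sh_{\mathcal S}\|^2\le Ck/p$.

With high probability, a fixed fraction of the last $p$ textures lies in a fixed compact subset of $(0,\infty)$. For those snapshots, the conditional covariance of $V^Hx_j$ is bounded above and below. Since $k=o(p)$, (G2) gives $V^H\hat SV\succeq\delta I$ with high probability. Hence
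$$\rho(\hat h_{\rm Q})-\rho(h_{\mathcal S})=O_P(k/p)=O_P(qL^2/n).$$
Combining this with (12) and (13) proves the theorem. ∎
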